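# Unanimous Distributed Observers for LTI Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N\ge 2$ sensors that estimate the state of a discrete-time linear time-invariant (LTI) system by exchanging their observer states once per time-step over a fixed directed graph. It is known that no node needs more states than the plant has. We ask how many states are needed if the estimates must also agree with one another when the measurements are noisy, and we call such an observer *unanimous*. Suppose the plant has $n_u\ge1$ eigenvalues of modulus at least one, with largest geometric multiplicity $g$. A unanimous LTI observer exists if and only if the graph has a single source component and the plant is detectable from it. The least total order is then $\Theta(n_uN+g\zeta)$, with absolute constants, where $\zeta$ counts disjoint in-neighborhoods of all radii. The average number of extra states per node is $O(g)$ on a square grid, but $\Theta(g\log N)$ on a directed ring. On any strongly connected graph of diameter $\Delta$, $O(g\log(\Delta+1))$ extra states at each node suffice. On the directed ring the average order is at least $n_u+g(\frac12+\dots+\frac1N)$, and for every $N$ some plants attain this value exactly.

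## 1 Introduction

A sensor network that monitors a plant must often act on what it sees, for instance by raising an alarm or changing its mode of operation. It then matters that the nodes hold the same estimate, and not only that each holds a good one. Consider the plant

$$x[k+1]=Ax[k],\qquad x[k]\in\mathbb R^n, \tag{1}$$

and $N$ sensors with measurements

$$y_i[k]=C_ix[k]+v_i[k], \tag{2}$$

where $v_i$ is noise. The sensors are the nodes of a directed communication graph.

Mitra and Sundaram [1] showed that, whenever the nodes can estimate the state at all, they can do so without state augmentation: each node stores only its estimate. Their observer passes each portion of the state down a spanning tree rooted at a node that observes it. Nodes at different depths therefore use measurements of different ages. This is harmless when $v_i=0$, but persistent noise produces a persistent disagreement.

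Our **objective** is to determine how many states an LTI observer needs in order to remove this disagreement altogether. We answer this up to an absolute constant factor for every plant and every fixed directed graph.

Section 2 states the problem and places it in the literature. Section 3 introduces the graph parameter that governs the answer, and Section 4 treats an example. Section 5 constructs the observer and Section 6 proves the matching lower bound. Section 7 gives sharper results for strongly connected graphs and rings. Section 8 extends the lower-bound argument beyond LTI rules, and Section 9 concludes.

## 2 System Model

### 2.1 Notation

The graph is $\mathcal G=(\mathcal V,\mathcal E)$ with $\mathcal V=\{1,\dots,N\}$. An edge $(j,i)$ lets $j$ transmit to $i$. The set $\mathcal N_i$ consists of $i$ and its in-neighbors. We write $d(j,i)$ for the length of a shortest directed path from $j$ to $i$. For real $t\ge0$, the *ball* of radius $t$ at $i$ is

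$$\mathcal B_t(i)=\{j: d(j,i)\le t\}.$$

If $j\in\mathcal B_s(i)$, then $\mathcal B_t(j)\subseteq\mathcal B_{s+t}(i)$. The *radius* of $\mathcal G$ is $R=\min_j\max_i d(j,i)$, and a minimizing $j$ is a *center*.

We write $C=\operatorname{col}(C_1,\dots,C_N)$, and $C_{\mathcal S}$ for the rows that belong to a set $\mathcal S$ of nodes. An eigenvalue is *unstable* if its modulus is at least one. Let $n_u$ be the number of unstable eigenvalues of $A$, counted with multiplicity, and let $g$ be their largest geometric multiplicity. Finally, $H_N=1+\frac12+\dots+\frac1N$.

Throughout, $N\ge2$ and $n_u\ge1$. If $n_u=0$, every node can simply output zero.

### 2.2 Problem Formulation

Node $i$ has a state $\xi_i\in\mathbb R^{m_i}$ and runs

$$\xi_i[k+1]=\sum_{j\in\mathcal N_i}M_{ij}\xi_j[k]+L_iy_i[k],\qquad \hat x_i[k]=Q_i\xi_i[k], \tag{3}$$

with arbitrary constant real matrices. Its *order* is $m_i$. The non-augmented observer of [1] is a case of (3) with $\hat x_i=\xi_i$, and the augmented observer of [2] also has this form. We write $M=[M_{ij}]$, with $M_{ij}=0$ for $j\notin\mathcal N_i$, and $L=\operatorname{diag}(L_1,\dots,L_N)$.

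**Definition 1 (Distributed observer).** The rules (3) form a *distributed observer* if, without noise, $\hat x_i[k]-x[k]\to0$ for all $i$ and all initial conditions.

**Definition 2 (Unanimity).** A distributed observer is *unanimous* if $\hat x_i[k]-\hat x_j[k]\to0$ for all $i,j$, all initial conditions and every bounded noise sequence.

**Problem 1.** Decide when a unanimous distributed observer exists, and find its least total order $\mu=\min\sum_i m_i$.

### 2.3 Related Work

Park and Martins [2] characterized the existence of distributed observers and used augmented states to construct them. Wang and Morse [3] obtained free spectrum assignment, also with augmentation. The construction of [1] removed the augmentation, and Han et al. [4] gave a reduced-order design in continuous time. Later discrete-time work treats time-varying graphs [5], Jordan-form designs [6] and optimization-based synthesis [7]. These works ask for convergence to the true state, and not for equal estimates under noise.

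Disagreement under noise is a familiar concern in distributed Kalman filtering. Consensus terms reduce it [8], and several communication rounds per time-step can remove it [9]. With one round, Yan et al. [10] make the average of the local estimates equal to the Kalman estimate, while a consensus error remains. We know of no earlier study of the order needed for exact agreement with one round per step.

The closest ideas come from clock distribution, where a signal must reach all terminals with the same delay. Kahng, Cong and Robins [11] built clock trees by recursive pairing. Charikar et al. [12] determined the least length of a zero-skew tree in a metric space up to a constant factor, using covering numbers at all scales. Our construction adapts both ideas. Their lower bound does not apply here, for two reasons. An observer may mix samples of different ages and use feedback, whereas a clock tree only copies. Our distances are also directed.

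Memory placement has been studied for network codes with delays [13] and for static files with retrieval deadlines [14]. Our ring bound uses the averaging argument of priority encoding transmission [15], in the sliding-window form of [16]. The matching construction uses generic coding coefficients, as in [17].

### 2.4 Summary of Contributions

We show that a unanimous observer exists exactly when the graph has one source component and the plant is detectable from it. An observer whose nodes store only their estimates is never unanimous (Theorem 2). When a unanimous observer exists, our main result (Theorem 3) is

$$(n_u-g)N+\frac{g\zeta}{25}\;\le\;\mu\;\le\;(n_u-g)N+18\,g\zeta ,$$

where $\zeta$ depends only on the graph. The lower bound holds for all rules of the form (3). The upper bound uses delay lines whose layout is found in polynomial time.

For strongly connected graphs we bound the order of every individual node (Theorem 4). For directed rings we find the exact optimum for a family of plants (Theorem 5). Time-varying and finite-memory nonlinear rules obey a similar lower bound, in terms of the rate at which their common estimate takes in new information (Theorem 6).

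## 3 Preliminaries

A *source component* is a strongly connected component that no edge enters from outside. A distributed observer exists if and only if $(A,C_{\mathcal S})$ is detectable for every source component $\mathcal S$ [1, 2]. We will need slightly more.

**Condition U.** The graph has exactly one source component $\mathcal S$, and $(A,C_{\mathcal S})$ is detectable.

There is exactly one source component if and only if $R<\infty$. In that case $\mathcal S$ is the set of nodes that have a path to every node.

**Definition 3 (Packing sum).** Let $\nu(t)$ be the largest number of nodes whose balls of radius $t$ are pairwise disjoint. The *packing sum* of $\mathcal G$ is

$$\zeta=\sum_{t=0}^{\infty}\big(\nu(t)-1\big)=\int_0^\infty\big(\nu(t)-1\big)\,dt .$$

The function $\nu$ is non-increasing. It equals $N$ for $t<1$. It equals $1$ for $t\ge R$, since every such ball contains a center.

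**Proposition 1.** If $R<\infty$, then $N-1\le\zeta\le(N-1)H_R$.

*Proof.* The term $t=0$ gives the lower bound. Fix a center $c$ and an integer $t$. A ball $\mathcal B_t(i)$ that misses $c$ contains the last $t+1$ nodes of a shortest path from $c$ to $i$. At most one ball of a disjoint family contains $c$, so $\nu(t)-1\le(N-1)/(t+1)$. Sum over $0\le t<R$. ∎

**Remark 1.** On a directed ring, $\nu(t)=\lfloor N/(t+1)\rfloor$ for integers $t<N$, so $\zeta=N\ln N+O(N)$. On an undirected ring, $\zeta=\frac12N\ln N+O(N)$. On a square grid, a ball of radius $t<R$ has $\Omega(t^2)$ nodes, so $\zeta=\Theta(N)$.

## 4 Illustrative Example

Consider $x[k+1]=\lambda x[k]$ with $|\lambda|\ge 1$ on the path $1\to2\to\dots\to N$. Only node 1 has a measurement, $y_1=x+v_1$. The tree observer of [1], with a deadbeat gain, gives $\hat x_i[k]=\lambda^iy_1[k-i]$. Each node sees a different noise sample.

The nodes agree if they all output $\lambda^Ny_1[k-N]$. If each node buffers the samples until the last node has received them, the total order is $N(N+1)/2$. Sharing the buffers is much cheaper.

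Let node 1 store $s[k]=y_1[k-1]$. Call a segment of $a$ consecutive nodes *served* if its first node holds $s[k-(N-a)]$. The whole path is served. Split a served segment into an upstream part with $a_1$ nodes and a downstream part with $a_2$ nodes. A delay line of length $a_2$ inside the first node serves the upstream part. A delay line of length $a_1$ laid along the path serves the downstream part. The split costs $a_1+a_2=a$ states. Repeated halving serves every single node with at most $N\lceil\log_2N\rceil$ further states, and each node then holds $s[k-N+1]=y_1[k-N]$.

The example also suggests why the logarithm is needed. Any $a$ consecutive nodes already hold the next $a$ values of the common estimate. Two adjacent segments of length $a$ therefore store the same $a$ numbers twice, and this duplication occurs at every scale $a=1,2,4,\dots$. Section 6 turns this observation into a proof for all directed graphs.

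## 5 Estimation Scheme for Systems and Graphs Satisfying Condition U

The scheme compresses the measurements into one signal of dimension $g$. It delivers this signal to all nodes with the same delay, and runs the same local observer at every node.

A *register* is a block of $g$ coordinates in the state of a node. A *chain* is a sequence of registers, each of which copies its predecessor at every step. The first one copies a given input register. A register may copy only from its own node or from an in-neighbor. Identities between signals in our constructions hold after finitely many steps, once the initial contents have been flushed.

### 5.1 Design of the Local Observers

Write $x=T_ux_u+T_sx_s$, where the columns of $T_u$ and $T_s$ are real bases of the unstable and stable subspaces of $A$. Then $AT_u=T_uA_u$ with $A_u$ invertible, and $x_s[k]\to0$. For matrices $F_i$ with $g$ rows and integer delays $\tau_i$, put

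$$w[k]=\sum_{i\in\mathcal S}F_iy_i[k-\tau_i],\qquad \bar C=\sum_{i\in\mathcal S}F_iC_iT_uA_u^{-\tau_i}. \tag{4}$$

**Lemma 1.** Suppose that rules of the form (3), with nilpotent $M$, make $w[k]$ available to each node $i$ as a linear function of the states in $\mathcal N_i$. Suppose that $(A_u,\bar C)$ is observable. Then adding $n_u$ states at each node gives a unanimous distributed observer with nilpotent $M$.

*Proof.* Choose $K$ so that $A_u-K\bar C$ is nilpotent. Let each node run

$$\eta_i[k+1]=(A_u-K\bar C)\eta_i[k]+Kw[k],\qquad \hat x_i[k]=T_u\eta_i[k].$$

The enlarged matrix $M$ is block triangular with nilpotent diagonal blocks. Without noise, $w[k]-\bar Cx_u[k]\to0$. Hence $\eta_i[k]-x_u[k]\to0$ and $\hat x_i[k]-x[k]\to0$. For arbitrary measurements, $\eta_i-\eta_j$ eventually obeys a nilpotent recursion with no input, so it vanishes. ∎

**Lemma 2.** Under Condition U, for any fixed delays $\tau_i$, the pair $(A_u,\bar C)$ is observable for almost all real $F=[F_i]_{i\in\mathcal S}$.

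*Proof.* Let $\lambda$ be an eigenvalue of $A_u$, and let the columns of $Z$ be a basis of its eigenspace. Then

$$\bar CZ=F\cdot\operatorname{diag}(\lambda^{-\tau_i}I)\,C_{\mathcal S}T_uZ .$$

By detectability, the matrix multiplying $F$ has full column rank, and it has at most $g$ columns. So $\bar CZ$ has full column rank for some complex $F$. One of its maximal minors is thus a nonzero polynomial in $F$, which is nonzero for almost all real $F$. There are finitely many eigenvalues, and the Hautus test completes the proof. ∎

### 5.2 Collection of the Measurements

Fix a *hub* $h\in\mathcal S$ and a tree of shortest paths from the nodes of $\mathcal S$ to $h$. Give each $i\in\mathcal S$ one register $s_i$, with

$$s_i[k+1]=F_iy_i[k]+\sum_{j}s_j[k], \tag{5}$$

where $j$ ranges over the nodes whose next hop is $i$. Then

$$s_h[k]=\sum_{i\in\mathcal S}F_iy_i[k-1-d(i,h)].$$

Every delayed copy of $s_h$ therefore has the form (4).

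### 5.3 Distribution with Equal Delays

**Lemma 3.** Let $R<\infty$. One can find in polynomial time a hub $h\in\mathcal S$, a delay $T<5R$, and chains with at most $18\zeta-4(N-1)$ registers in total, such that every node holds $s_h[k-T]$.

*Proof.* Put $r_\ell=(3/2)^\ell$ and $\mathcal D_0=\mathcal V$. While $|\mathcal D_\ell|\ge2$, assign to each $i\in\mathcal D_\ell$ a *feeder* in $\mathcal B_{r_\ell}(i)$ as follows.

- If $r_\ell<R$, greedily form disjoint pairs of nodes of $\mathcal D_\ell$ whose balls of radius $r_\ell$ intersect, until no such pair is left. A node in the intersection feeds both members of a pair. Each unpaired node feeds itself.
- If $r_\ell\ge R$, one center feeds all of $\mathcal D_\ell$.

Let $\mathcal D_{\ell+1}$ be the set of feeders. The process ends at some level $J$ with $\mathcal D_J=\{h\}$. The node $h$ has a path to every node, so $h\in\mathcal S$.

Let $s_h$ be the output register of level $J$. For $\ell<J$ and $i\in\mathcal D_\ell$, attach a chain of exactly $\lfloor r_\ell\rfloor$ registers to the level-$(\ell+1)$ output register of the feeder of $i$. Lay the chain along a shortest path to $i$, and put any surplus registers at $i$. Its last register is the level-$\ell$ output register of $i$. All level-0 outputs then hold $s_h[k-T]$, where

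$$T=\sum_{\ell<J}\lfloor r_\ell\rfloor<3r_{J-1}<5R .$$

It remains to count the registers. Put $\sigma_\ell=|\mathcal D_\ell|-1$. The unpaired nodes have pairwise disjoint balls, so there are at most $\nu(r_\ell)$ of them. Hence, in both cases above,

$$\sigma_{\ell+1}\le\tfrac12\big(\sigma_\ell+\nu(r_\ell)-1\big).$$

Let $\Sigma=\sum_{\ell<J}\sigma_\ell r_\ell$. Multiplying by $r_{\ell+1}$ and summing gives

$$\Sigma\le(N-1)+\tfrac34\Sigma+\tfrac34\sum_{\ell\ge0}r_\ell\big(\nu(r_\ell)-1\big).$$

Since $\nu$ is non-increasing and $r_\ell=3(r_\ell-r_{\ell-1})$, the last sum is at most

$$3\int_{2/3}^\infty(\nu(t)-1)\,dt=3\zeta-2(N-1).$$

Thus $\Sigma\le9\zeta-2(N-1)$. For $\ell<J$ we have $|\mathcal D_\ell|\le2\sigma_\ell$, so there are at most $2\Sigma$ registers. ∎

### 5.4 Analysis of the Estimation Scheme

**Theorem 1.** Under Condition U there is a unanimous distributed observer with nilpotent $M$ and total order at most $(n_u-g)N+18g\zeta$.

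*Proof.* Take the hub and the chains from Lemma 3, the registers (5), and the matrices $F_i$ from Lemma 2. The registers depend on one another acyclically, so Lemma 1 applies. The total order is at most

$$n_uN+g\big(N+18\zeta-4(N-1)\big)=(n_u-g)N+18g\zeta-2g(N-2).$$

The last term is non-positive because $N\ge2$. ∎

**Remark 2.** In this observer the estimates become exactly equal after finitely many steps, for every measurement sequence. Agreement therefore survives process noise, an incorrect plant model and faulty sensor readings. A threshold test applied at every node then fires at all nodes in the same time-step.

## 6 Necessity of State Augmentation

Throughout this section, (3) is an arbitrary unanimous distributed observer. We do not assume that $M$ is stable. Let $E_i$ select $\xi_i$ from $\xi=\operatorname{col}(\xi_1,\dots,\xi_N)$. The transfer matrix from the measurements to $\hat x_i$ is

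$$Q_iE_i(zI-M)^{-1}L=\sum_{s\ge1}Q_iE_iM^{s-1}L\,z^{-s}. \tag{6}$$

### 6.1 The Common Transfer Matrix

**Lemma 4.** The matrices (6) all equal one matrix $W(z)=\sum_{s\ge1}W_sz^{-s}$, which has no poles in $|z|\ge1$. Moreover:

1. If $Ax_0=\lambda x_0$ with $|\lambda|\ge1$, then $W(\lambda)Cx_0=x_0$.
2. The columns of $W_s$ that belong to sensor $j$ vanish unless $d(j,i)\le s-1$ for all $i$. In particular, $W_s=0$ for $s\le R$.

*Proof.* By linearity, Definitions 1 and 2 extend to complex data. Taking $x[0]=0$ in Definition 1 gives $Q_iE_iM^k\to0$. The entries of this sequence satisfy a linear recurrence, so they decay exponentially. Thus (6) converges for $|z|\ge1$.

Now take zero initial conditions and $v[k]=z^kv_0$ with $|z|=1$. Then $z^{-k}\hat x_i[k]$ tends to the value of (6) at $z$, applied to $v_0$. By unanimity this limit does not depend on $i$. The rational matrices (6) agree on the unit circle, so they are equal.

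For part 1, take $x[0]=x_0$, $\xi[0]=0$ and no noise. Then $\lambda^{-k}\hat x_i[k]\to W(\lambda)Cx_0$, while $\lambda^{-k}(\hat x_i[k]-x[k])\to0$. For part 2, the $(i,j)$ block of $M^{s-1}$ vanishes when $d(j,i)>s-1$, and $W_s$ may be computed at any node $i$. ∎

### 6.2 What Each Ball Must Store

We work in the real vector space of row vectors of rational functions. Let $\mathcal X_i$ be the real span of the rows of $E_i(zI-M)^{-1}L$, so that $\dim\mathcal X_i\le m_i$. For $P\subseteq\mathcal V$, put $\mathcal X(P)=\sum_{i\in P}\mathcal X_i$. Let $\mathcal U_t$ be the real span of the rows of $W,zW,\dots,z^tW$.

Thus $\mathcal X(P)$ describes what the nodes of $P$ store now, and $\mathcal U_t$ describes the common estimate now and during the next $t$ steps.

**Lemma 5.**

1. For every node $i$ and every integer $0\le t\le R$, $\mathcal U_t\subseteq\mathcal X(\mathcal B_t(i))$.
2. $\dim\mathcal U_0\ge n_u$, and $\dim\mathcal U_t-\dim\mathcal U_{t-1}\ge g$ for all $t\ge1$.

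*Proof.* For $t\le R$, Lemma 4 gives $W_1=\dots=W_t=0$. Hence

$$z^tW(z)=Q_iE_iM^t(zI-M)^{-1}L .$$

The blocks of $E_iM^t$ outside $\mathcal B_t(i)$ vanish. This proves part 1.

Suppose that a real row vector $c$ satisfies $cW=0$. Then $c\hat x_i[k]=0$ whenever $\xi[0]=0$. By Definition 1, $cT_uA_u^k\to0$. Since $A_u$ has only unstable eigenvalues, $cT_u=0$. So the kernel of $c\mapsto cW$ has dimension at most $n-n_u$, and $\dim\mathcal U_0\ge n_u$.

By Lemma 4, $W(\lambda)$ has rank at least $g$ for some $\lambda$. Thus $W$ has $g$ rows that are independent over $\mathbb R(z)$, and so $\dim\mathcal U_t\ge g(t+1)$ for all $t$. Multiplication by $z$ induces a surjection

$$\mathcal U_t/\mathcal U_{t-1}\to\mathcal U_{t+1}/\mathcal U_t .$$

The increments of $\dim\mathcal U_t$ are therefore non-increasing. If one of them were at most $g-1$, all later ones would be too. This contradicts $\dim\mathcal U_t\ge g(t+1)$ for large $t$. ∎

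**Theorem 2.** A unanimous distributed observer exists if and only if Condition U holds. Every such observer has $m_i\ge n_u$ for all $i$. No observer with $\hat x_i=\xi_i$ for all $i$ is unanimous.

*Proof.* Sufficiency is Theorem 1. Conversely, $W\ne0$ by part 1 of Lemma 4, so $R<\infty$ by part 2. Part 2 also shows that the columns of $W$ outside $\mathcal S$ vanish. Part 1 then gives $C_{\mathcal S}x_0\ne0$ for every eigenvector $x_0$ with an unstable eigenvalue. This is Condition U.

Next, $\mathcal U_0\subseteq\mathcal X_i$ gives $m_i\ge n_u$. If $\hat x_i=\xi_i$ for all $i$, then $\mathcal X_i=\mathcal U_0$ for all $i$. Since $R\ge1$, part 1 of Lemma 5 gives $\mathcal U_1\subseteq\mathcal U_0$, which contradicts part 2. ∎

### 6.3 The Least Total Order

By Lemma 5, disjoint balls store duplicate information. The difficulty is to add up these duplications over all radii without counting any of them twice. In a directed graph, a small ball can meet several large balls that are otherwise far apart. The following result, proved in Appendix A, overcomes this.

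**Proposition 2.** Let $R<\infty$, and let $f$ be a real function on the nonempty subsets of $\mathcal V$ with $f(\mathcal V)\ge0$. Suppose that, for every real $t\ge0$,

$$f(P\cup P')\le f(P)+f(P')-t \tag{7}$$

whenever $P$ and $P'$ are disjoint and each contains a ball of radius $t$. Then $\sum_i f(\{i\})\ge\zeta/25$.

**Theorem 3.** Under Condition U,

$$(n_u-g)N+\frac{g\zeta}{25}\le\mu\le(n_u-g)N+18g\zeta .$$

Consequently, $\frac1{26}(n_uN+g\zeta)\le\mu\le18(n_uN+g\zeta)$.

*Proof.* The upper bound is Theorem 1. For the lower bound, put

$$f(P)=\frac{\dim\mathcal X(P)-n_u+g}{g}.$$

Then $f(\mathcal V)\ge0$. Let $P$ and $P'$ be disjoint, each containing a ball of radius $t$. This forces $t<R$. By Lemma 5, both $\mathcal X(P)$ and $\mathcal X(P')$ contain $\mathcal U_{\lfloor t\rfloor}$, whose dimension is at least $n_u+g\lfloor t\rfloor$. Hence

$$f(P\cup P')\le f(P)+f(P')-(\lfloor t\rfloor+1),$$

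which implies (7). Proposition 2 gives $\sum_i(m_i-n_u+g)\ge g\zeta/25$.

The last assertion follows from the upper bound together with $\mu\ge n_uN$ and $25\mu\ge g\zeta$. ∎

**Remark 3.** Once Condition U holds, the bounds do not involve the measurement matrices. They apply even if every node could estimate the state alone. Lemma 4 also shows a cost in time: a unanimous estimate can use only measurements that are at least $R+1$ steps old.

## 7 Strongly Connected Graphs and Rings

### 7.1 Balancing the Orders of the Nodes

A small total order does not imply that every node has a small order. On the directed path, the first node is by itself a ball of radius $R=N-1$. Lemma 5 then forces its order to be at least $n_u+g(N-1)$. In a strongly connected graph the load can always be spread out.

**Theorem 4.** Let $\mathcal G$ be strongly connected with diameter $\Delta$, and let $(A,C)$ be detectable. There is a unanimous distributed observer with nilpotent $M$ and

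$$m_i\le n_u+g\big(9\lceil\log_2(\Delta+1)\rceil+1\big)\qquad\text{for all } i.$$

*Proof.* Put $J=\lceil\log_2(\Delta+1)\rceil$, so that $\Delta+1\le2^J\le2\Delta$. We first place registers on a virtual directed path with positions $1-2^J,\dots,2^J-1$.

For $0\le\ell\le J$, divide $\{0,\dots,2^J-1\}$ into blocks $[a,a+2^\ell)$, where $a$ is a multiple of $2^\ell$. Each block will have an output register at position $a+1-2^\ell$. For the single block of level $J$, this register is $s_h$.

A block of level $\ell\ge1$ feeds its two halves through two chains, each of length $2^\ell$:

- The chain to the lower half has two registers at each of the next $2^{\ell-1}$ positions. It ends at position $a+1-2^{\ell-1}$.
- The chain to the upper half has one register at each of the next $2^\ell$ positions. It ends at position $a+1$.

These end points are the prescribed output positions of the two halves. Both chains lie in $(a+1-2^\ell,\,a+1]$, and these intervals are disjoint for different blocks of one level. So each position carries at most $3J$ chain registers. Every position $a\ge0$ holds the output of the level-0 block $\{a\}$, which is $s_h$ delayed by $\sum_{\ell=1}^J2^\ell$ steps.

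Now choose a shortest path $u_0,\dots,u_\Delta$ of length $\Delta$ in $\mathcal G$, and take $h=u_0$ as the hub. There are between $\Delta$ and $2\Delta$ negative positions. Assign them in order to $u_0,\dots,u_{\Delta-1}$, one or two to each node.

In addition, let every node $i$ keep a copy of position $d(u_\Delta,i)$. It reads the preceding position from its parent in a shortest-path tree rooted at $u_\Delta$. The root itself reads from $u_{\Delta-1}$.

Each node simulates at most three positions and has one register (5). All nodes receive $s_h$ with the same delay, so Lemmas 1 and 2 apply. ∎

### 7.2 The Directed Ring

The next result shows that the logarithm in Theorem 4 cannot be removed.

**Theorem 5.** Let $\mathcal G$ be the directed ring with edges $(i-1,i)$, indices modulo $N$, and let $(A,C)$ be detectable. Then

$$n_u+g(H_N-1)\le\frac\mu N\le n_u+g\big(\lceil\log_2N\rceil+1\big). \tag{8}$$

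Suppose further that $g$ is divisible by $2,\dots,N$, and that there are matrices $F_i$ with $g/N$ rows such that $(A,\operatorname{col}(F_1C_1,\dots,F_NC_N))$ is detectable. Then the lower bound is attained, with the same order at every node.

*Proof.* For the upper bound, use the registers (5). Distribute $s_h$ along the path that starts at $h$ by the halving scheme of Section 4, with registers in place of scalar states. Then apply Lemmas 1 and 2.

*Lower bound.* Here $R=N-1$. For $0\le a\le N$, let $I(i,a)=\{i-a+1,\dots,i\}$. This arc is empty for $a=0$, and equals $\mathcal B_{a-1}(i)$ otherwise. Define

$$\phi_t(a)=\frac1N\sum_i\dim\big(\mathcal X(I(i,a))+\mathcal U_t\big)-\dim\mathcal U_t .$$

For $1\le a<N$, the arcs $I(i,a)$ and $I(i+1,a)$ have union $I(i+1,a+1)$, and both contain $I(i,a-1)$. The dimension formula for a sum of subspaces gives

$$2\phi_t(a)\ge\phi_t(a+1)+\phi_t(a-1).$$

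So $\phi_t$ is concave with $\phi_t(0)=0$, and $\phi_t(a)/a$ is non-increasing.

Put $e_a=\phi_{a-1}(a)/a$. For $1\le a<N$, Lemma 5 gives $\mathcal U_{a-1}\subseteq\mathcal U_a\subseteq\mathcal X(I(i,a+1))$. Hence

$$e_a\ge\frac{\phi_{a-1}(a+1)}{a+1}=e_{a+1}+\frac{\dim\mathcal U_a-\dim\mathcal U_{a-1}}{a+1}\ge e_{a+1}+\frac g{a+1}.$$

Since $e_N\ge0$, we get $e_1\ge g(H_N-1)$. Finally,

$$e_1=\frac1N\sum_i\dim\mathcal X_i-\dim\mathcal U_0\le\frac1N\sum_im_i-n_u .$$

*Equality.* Give node $i$ the states $q_{i,a}\in\mathbb R^{g/a}$ for $2\le a\le N$, with

$$q_{i,N}[k+1]=F_iy_i[k],\qquad q_{i,a}[k+1]=\Gamma_{i,a}\begin{bmatrix}q_{i-1,a+1}[k]\\ q_{i,a+1}[k]\end{bmatrix}\quad(a<N).$$

Let $w[k]=\operatorname{col}(F_1y_1[k-N+1],\dots,F_Ny_N[k-N+1])\in\mathbb R^g$. Then

$$\operatorname{col}(q_{i-1,2}[k],q_{i,2}[k])=\Phi_iw[k],$$

where $\Phi_i$ is a $g\times g$ matrix whose entries are polynomials in the entries of the matrices $\Gamma$.

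We claim that $\det\Phi_i$ is not the zero polynomial. Fix $i$, and list the entries of $w$ in the order of the nodes $i-N+1,\dots,i$. We choose the matrices $\Gamma$ so that, in each layer $a$ and for $0\le l<a$, node $i-a+1+l$ holds the entries with indices in $[gl/a,\;g(l+1)/a)$. This holds for $a=N$. It passes from layer $a+1$ to layer $a$ by copying, because

$$\Big[\frac la,\frac{l+1}a\Big)\subseteq\Big[\frac l{a+1},\frac{l+2}{a+1}\Big)\qquad(0\le l<a).$$

For this choice $\Phi_i$ is a permutation matrix, which proves the claim.

Almost every choice of the matrices $\Gamma$ therefore makes all the $\Phi_i$ invertible at once. Each node then recovers $w[k]$ from its own state and that of its in-neighbor. The signal $w$ has the form (4), with each $F_i$ padded by zero rows, and

$$\bar C=\operatorname{col}(F_1C_1,\dots,F_NC_N)\,T_uA_u^{1-N}.$$

The pair $(A_u,\bar C)$ is observable by the hypothesis. Lemma 1 gives $m_i=n_u+\sum_{a=2}^Ng/a$. ∎

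**Remark 4.** Take $A=\lambda I_n$ with $|\lambda|\ge1$ and $n$ divisible by $2,\dots,N$. Let each node measure its own $n/N$ coordinates. The observer of [1] has order $n$ at each node, whereas unanimity requires an average order of exactly $nH_N$. For $N=4$ and $n=12$, these numbers are 12 and 25.

## 8 Extension to Time-Varying and Nonlinear Rules

Proposition 2 involves neither linearity nor time invariance. Consider arbitrary deterministic rules

$$\xi_i[k+1]=\psi_{i,k}\big((\xi_j[k])_{j\in\mathcal N_i},\,y_i[k]\big),\qquad\hat x_i[k]=\chi_{i,k}(\xi_i[k]),$$

with fixed initial states. Let $R<\infty$. Suppose that, for some $k$, the estimates of all nodes coincide at times $k,\dots,k+R-1$ for every measurement sequence. For $0\le t<R$, let $Z_t$ be the list of common estimates at times $k,\dots,k+t$.

**Theorem 6.** Let $\kappa>0$.

1. Suppose that $\xi_i[k]$ takes at most $2^{b_i}$ values. Suppose that, under some distribution of the measurements, each $Z_t$ has entropy at least $\kappa(t+1)$ bits. Then $\sum_ib_i\ge\kappa\zeta/25$.
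2. Suppose that the rules are linear, with $\xi_i\in\mathbb R^{m_i}$ and zero initial states. Suppose that each $Z_t$, as a linear map of the measurements, has rank at least $\kappa(t+1)$. Then $\sum_im_i\ge\kappa\zeta/25$.

The proof is in Appendix B. For unanimous LTI observers, Lemma 5 shows that the common estimate takes in at least $g$ new dimensions per step. A time-varying observer may refresh its estimate less often, and the bound then weakens accordingly.

## 9 Conclusions and Future Work

Distributed estimation needs no state augmentation, but agreement under noise does. For LTI observers on a fixed directed graph, we determined the least total order up to an absolute constant factor. It is governed by the number of unstable eigenvalues, their largest geometric multiplicity and the packing sum of the graph. Mixing samples and using feedback can improve on plain delay lines by at most a constant factor.

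We have not optimized the constants in Theorem 3. On the directed ring, the two sides of (8) leave a gap between $\ln N$ and $\log_2N$ for general plants, including those with $g=1$. Our design phase is centralized, and our bounds concern exact agreement. It would be useful to find the trade-off between order and a prescribed nonzero level of disagreement, and the least order for observers that share a clock.

## Appendix A: Proof of Proposition 2

We merge the singletons into $\mathcal V$, two sets at a time, in an order that makes many of the merges involve large balls.

For $r>0$, call a node $u$ *$r$-narrow* if any two nodes of $\mathcal B_{2r}(u)$ have intersecting balls of radius $4r$. Let $\omega(r)$ be the largest number of $r$-narrow nodes whose balls of radius $2r$ are pairwise disjoint. The function $\omega$ is piecewise constant. It equals $N$ for $r<1/4$ and $1$ for $r\ge R$.

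**Step 1: There are many narrow nodes.** Take $\nu(6r)$ nodes with disjoint balls of radius $6r$. Suppose that $b$ of these nodes are $r$-narrow, so that $b\le\omega(r)$. The ball of each narrow node contains one ball of radius $4r$. The ball of each other node contains two disjoint balls of radius $4r$. Hence $\nu(4r)\ge2\nu(6r)-b$, and so

$$\omega(r)-1\ge2\big(\nu(6r)-1\big)-\big(\nu(4r)-1\big).$$

Integration gives

$$\int_0^\infty(\omega(r)-1)\,dr\ge\Big(\frac26-\frac14\Big)\zeta=\frac\zeta{12}. \tag{9}$$

**Step 2: Nested partitions.** Fix $\theta\in[0,1)$ and put $r_\ell=5^{\ell+\theta}$ for $\ell\in\mathbb Z$. We construct partitions $\mathcal P_\ell$ of $\mathcal V$, each obtained from the previous one by merging classes, such that:

- (a) any two nodes in one class of $\mathcal P_\ell$ have intersecting balls of radius $5r_\ell$;
- (b) at least $\omega(r_\ell)$ classes of $\mathcal P_\ell$ contain a ball of radius $r_\ell$.

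When $r_\ell<1/4$, the partition into singletons has both properties.

Given $\mathcal P_{\ell-1}$, write $r=r_\ell=5r_{\ell-1}$. By (a), any two nodes in one class of $\mathcal P_{\ell-1}$ have intersecting balls of radius $r$. Choose $\omega(r)$ nodes that are $r$-narrow and have disjoint balls of radius $2r$. For each chosen node $u$, merge all the classes that meet $\mathcal B_r(u)$.

No class takes part in two of these merges. Indeed, suppose that a class contains $q\in\mathcal B_r(u)$ and $q'\in\mathcal B_r(u')$. A common node of $\mathcal B_r(q)$ and $\mathcal B_r(q')$ then lies in $\mathcal B_{2r}(u)\cap\mathcal B_{2r}(u')$, which forces $u=u'$. This proves (b).

For (a), let $p$ belong to the new class formed at $u$. Its old class contains some $q\in\mathcal B_r(u)$. So there is a node

$$p'\in\mathcal B_r(p)\cap\mathcal B_r(q)\subseteq\mathcal B_{2r}(u).$$

For two members $p_1,p_2$ of the new class, narrowness of $u$ gives a common node of $\mathcal B_{4r}(p_1')$ and $\mathcal B_{4r}(p_2')$. That node lies in $\mathcal B_{5r}(p_1)\cap\mathcal B_{5r}(p_2)$. Classes that were not merged keep property (a).

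Once $r_\ell\ge R$, we stop and merge all remaining classes into $\mathcal V$.

**Step 3: Counting the merges.** Carry out all of these merges two sets at a time. The *value* $\tau$ of a merge is the largest $r_\ell$ such that both sets contain a ball of radius $r_\ell$. It exists because small balls are singletons and balls of radius at least $R$ intersect. Summing (7) over all merges and using $f(\mathcal V)\ge0$ gives

$$\sum_if(\{i\})\ge\sum_{\text{merges}}\tau .$$

Fix $\ell$, and follow the number of classes that contain a ball of radius $r_\ell$. By (b), it is at least $\omega(r_\ell)$ at some moment, and it equals one at the end. It can decrease only when two such classes merge, and then only by one. So at least $\omega(r_\ell)-1$ merges have $\tau\ge r_\ell$.

Every value satisfies $\tau=\frac45\sum_{\ell:\,r_\ell\le\tau}r_\ell$. Therefore

$$\sum_if(\{i\})\ge\frac45\sum_{\ell\in\mathbb Z}r_\ell\big(\omega(r_\ell)-1\big).$$

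This holds for every $\theta$. Averaging over $\theta\in[0,1)$ and using (9), we obtain

$$\sum_if(\{i\})\ge\frac4{5\ln5}\int_0^\infty(\omega(r)-1)\,dr\ge\frac{\zeta}{15\ln5}\ge\frac\zeta{25}.\qquad∎$$

## Appendix B: Proof of Theorem 6

Let $0\le t<R$. For each sensor $j$ there is a node $i$ with $d(j,i)\ge R$. The estimates of that node at times $k,\dots,k+t$ do not depend on the measurements that $j$ takes from time $k$ onward. These estimates form $Z_t$. Applying this to one sensor at a time shows that $Z_t$ is unchanged when all measurements from time $k$ onward are replaced by zero.

After this replacement, the estimates of any node $i$ at times $k,\dots,k+t$ are determined by the states of $\mathcal B_t(i)$ at time $k$. So $Z_t$ is a function of $\xi_P[k]=(\xi_j[k])_{j\in P}$ for every set $P$ that contains a ball of radius $t$. In part 2 this function is linear.

In part 1, let $\kappa f(P)$ be the entropy of $\xi_P[k]$. In part 2, let $\kappa f(P)$ be the rank of $\xi_P[k]$ as a linear map of the measurements.

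Suppose that $P$ and $P'$ are disjoint and each contains a ball of real radius $t$. Then $t<R$, and both $\xi_P[k]$ and $\xi_{P'}[k]$ determine $Z_{\lfloor t\rfloor}$. In part 1, their mutual information is thus at least $\kappa(\lfloor t\rfloor+1)$. In part 2, their row spaces intersect in a space of at least that dimension.

In both cases (7) holds, and $f(\mathcal V)\ge0$. Proposition 2 completes the proof, since $\kappa f(\{i\})$ is at most $b_i$ in part 1 and at most $m_i$ in part 2. ∎
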